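\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Sp}{\mathbb S^d}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathcal E}
\newcommand{\T}{\mathcal T}
\newcommand{\Pk}{\mathcal P}
\newcommand{\fa}{\mathfrak a}
\newcommand{\Rz}{\mathrm R}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title[Greedy optimization with fixed architectures]{Rates of Greedy Dictionary Optimization with Neural Networks of Fixed Architecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the greedy algorithm that minimizes a convex energy by adding, at each step, the best network of a fixed architecture. For networks of any depth with bounded parameters and an analytic non-polynomial activation, we prove convergence for energies of $p$-Laplacian type, $2\le p<\infty$. For activations such as $\tanh$, the error after $m$ steps lies, up to additive negative powers of $m$, between the errors of the polynomial Ritz method of degrees $C\log m$ and $c\log m$. The rate $O(m^{-1})$ stated by Bern\'a and Falc\'o therefore fails for these dictionaries whenever the solution is not analytic. For shallow $\mathrm{ReLU}^k$ networks on the sphere, and linear or semilinear elliptic problems with continuous coefficients, that rate is almost recovered. For each $\beta<1$, a large enough fixed width gives the rate $O(m^{-\beta})$ exactly when the best networks with $m$ neurons do, and hence for every solution in the Barron class.
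\end{abstract}

\maketitle

\section{Introduction}

Tensor formats and neural networks can both be used to solve Partial Differential Equations progressively. The approximate solution is then a sum of terms of fixed complexity, computed one at a time and never revised. For tensors this is the Proper Generalized Decomposition \cite{CEL,FN}. Bern\'a and Falc\'o \cite{BF} proposed to treat networks with fixed architecture in the same way, in order to solve
\begin{equation}\label{main}
\min_{u\in\X}\E(u)
\end{equation}
for a convex functional on a reflexive Banach space.

Their model problem is the $p$-Laplacian, where $\X=W_0^{1,p}(\Omega)$, $\varphi\in\X^*$ and
\begin{equation}\label{model}
\E(u)=\frac1p\int_\Omega|\nabla u|^p-\langle\varphi,u\rangle .
\end{equation}
We allow $|\cdot|$ to be the $\ell^p$ norm, as in \cite{BF}, or the Euclidean norm. Given a cone $\D\subset\X$, the algorithm reads
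\begin{enumerate}
\item $u_0=0$;
\item $u_m=u_{m-1}+z_m$, where $z_m$ minimizes $\E(u_{m-1}+z)$ over $z\in\D$.
\end{enumerate}

Let $u^*$ solve \eqref{main}. Theorem 4.3 of \cite{BF} asserts that $\E(u_m)-\E(u^*)=O(m^{-1})$ for elliptic energies and all universal dictionaries. Its proof uses the inequality $\mu\langle\E'(u_m),w\rangle\le\mu\|\E'(u_m)\|_*$ for a unit vector $w$ and a negative $\mu$, and we shall see that the assertion is false. Moreover, the ellipticity assumption of \cite{BF} excludes \eqref{model} when $p>2$. In that range the convergence theorem of \cite{FN} needs updates of the earlier terms. The sequel \cite{BBF} obtains rates when the unit vectors of $\D$ form a norming set, which a compact set in infinite dimension never does.

For a quadratic energy the algorithm is matching pursuit. If $u^*$ lies in a multiple of the closed convex hull of the unit vectors of $\D$, the energy error is $O(m^{-1/3})$ \cite{DT}. The best exponent valid for all dictionaries is about $0.36$ \cite{KS}, and we know of no better bound for the network dictionaries below in dimension $d\ge2$. The relaxed and orthogonal greedy algorithms are faster \cite{SHJHX}, but they modify the earlier terms.

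This paper has three objectives.
\begin{enumerate}
\item[(S1)] For any architecture with bounded parameters and an analytic non-polynomial activation, we show that the closed cone of networks has a compact unit sphere. We deduce that the algorithm is well defined and converges for \eqref{model}, for all $2\le p<\infty$.
\item[(S2)] If in addition the activation, or one of its derivatives, is meromorphic with a pole, we find the rate for each individual problem. With $\mathsf p(n)$ the energy error of the polynomial Ritz method of degree $n$,
\[
\mathsf p(C\log m)-Cm^{-1}\le\E(u_m)-\E(u^*)\le\mathsf p(c\log m)+Cm^{-c}.
\]
Depth and width affect only the constants.
\item[(S3)] For shallow $\mathrm{ReLU}^k$ networks of large fixed width on the sphere, we prove convergence for smooth convex energies with bounded sublevel set, without ellipticity. For linear and semilinear elliptic problems with continuous coefficients, the algorithm inherits each rate $O(m^{-\beta})$, $\beta<1$, of the best networks, the width depending on $\beta$. On the Barron class the exponent thus rises from about $0.36$ to any number below $1$. We do not reach $\beta=1$.
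\end{enumerate}

Section~\ref{sec2} contains the assumptions and a general estimate. Section~\ref{sec3} describes the structure of the two families of dictionaries, and Section~\ref{sec4} states and proves the main theorems. Section~\ref{sec5} gives some final remarks. Two technical propositions are proved in Appendix~\ref{app}.

\section{Preliminary definitions and results}\label{sec2}

Let $\X$ be a real reflexive Banach space with unit sphere $S_\X$. We always assume:
\begin{itemize}
\item[(H1)] $\E:\X\to\R$ is convex and Fr\'echet differentiable, $\E'$ is Lipschitz on bounded sets, and $\{u:\E(u)\le\E(0)\}$ is bounded.
\end{itemize}
Then \eqref{main} has a solution $u^*$, and we write $e(u)=\E(u)-\E(u^*)$. The functional $\E$ is Lipschitz on bounded sets. For $u,z$ in a given bounded set there is $\mathcal L$ such that
\begin{equation}\label{smooth}
\E(u+z)\le\E(u)+\langle\E'(u),z\rangle+\tfrac{\mathcal L}2\|z\|^2 .
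\end{equation}
The letters $c,C,K$ denote positive constants that may change from line to line.

A \emph{cone} is a non-empty set $\D\subset\X$ with $\lambda\D\subset\D$ for all $\lambda\in\R$. For $v\in\spn\D$, let $|v|_\D$ be the infimum of $\sum\|z_i\|$ over the finite representations $v=\sum z_i$ with $z_i\in\D$.

\begin{defn}
Let $0<t\le1$. A sequence $\{u_m\}$ is $t$-greedy over $\D$ if $u_0=0$, $u_m-u_{m-1}\in\D$ and
\[
\E(u_{m-1})-\E(u_m)\ge t\,\sup_{z\in\D}\big(\E(u_{m-1})-\E(u_{m-1}+z)\big).
\]
For $t=1$ we call it a greedy sequence.
\end{defn}

For $t<1$ such sequences exist even if $\D$ is not closed. The next result follows the argument of DeVore and Temlyakov \cite{DT}. It needs ellipticity only in the directions of $\D$.

\begin{prop}\label{oracle}
Let $\{u_m\}$ be a greedy sequence. Suppose that, for some $\alpha>0$,
\begin{equation}\label{along}
\E(u_m+z)-\E(u_m)-\langle\E'(u_m),z\rangle\ge\alpha\|z\|^2\qquad(m\ge1,\ z\in\D).
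\end{equation}
Then there are $C,\theta>0$ such that $\E(u_m)-\E(v)\le C(|v|_\D^2/m)^\theta$ for all $m\ge1$ and $v\in\spn\D$.
\end{prop}

\begin{proof}
Put $a_j=\E(u_j)-\E(v)$ and $d_j=a_{j-1}-a_j$. We may assume $a_m>0$, so that $v\neq0$. Since $\D$ is a cone, $\langle\E'(u_j),u_j-u_{j-1}\rangle=0$, and \eqref{along} gives $d_j\ge\alpha\|u_j-u_{j-1}\|^2$. Hence
\[
|u_j-v|_\D\le B_j:=|v|_\D+\sum_{i=1}^j\sqrt{d_i/\alpha}.
\]
Let $\sigma_j=\sup\{\langle\E'(u_j),z\rangle:z\in\D\cap S_\X\}$. Convexity gives $a_j\le\sigma_jB_j$. The $\sigma_j$ are bounded, so \eqref{smooth} gives
\begin{equation}\label{gain}
\sqrt{d_{j+1}}\ge c\,\sigma_j\ge c\,a_j/B_j .
\end{equation}
With $\kappa=1/(c\sqrt\alpha)$ we obtain, for $j<m$,
\[
\log\frac{B_{j+1}}{B_j}\le\frac{\sqrt{d_{j+1}/\alpha}}{B_j}\le\kappa\frac{d_{j+1}}{a_j}\le\kappa\log\frac{a_j}{a_{j+1}} .
\]
Thus $B_j\le|v|_\D(a_0/a_m)^\kappa$ for $j\le m$. Squaring \eqref{gain} and summing over $j<m$ yields $a_0^{1+2\kappa}\ge c^2m\,a_m^{2+2\kappa}/|v|_\D^2$. As $a_0\le e(0)$, the result follows with $\theta=1/(2+2\kappa)$.
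\end{proof}

We use three classical facts about a closed cube $Q\subset\R^d$. They follow from tensor Legendre or Chebyshev expansions.
\begin{itemize}
\item[(P1)] The absolute values of the coefficients of a polynomial $q$ of degree at most $n$, $n\ge1$, add up to at most $K^n\|q\|_{L^2(Q)}$.
\item[(P2)] If $h$ is holomorphic on a fixed open set $U\subset\mathbb C^d$ containing $Q$, its distance in $C^1(Q)$ to the polynomials of degree at most $n$ is at most $Ce^{-cn}\sup_U|h|$.
\item[(P3)] A function whose distance in $L^2(Q)$ to these polynomials is $O(e^{-cn})$ is real analytic inside $Q$.
\end{itemize}

\section{Dictionaries of neural networks with fixed architecture}\label{sec3}

\subsection{Dictionaries based on analytic activations}\label{ss:an}

Let $\Omega\subset\R^d$ be a bounded connected Lipschitz domain, contained in a closed cube $Q$. Let $\X=W_0^{1,p}(\Omega)$ with $2\le p<\infty$. We impose the boundary condition through a Lipschitz function $b$ on $\overline\Omega$ that vanishes on $\partial\Omega$ and is positive and real analytic in $\Omega$. One may take $1-|x|^2$ on the unit ball, or a product of affine functions on a convex polytope.

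Fix an architecture $(d,N_1,\dots,N_{L-1},1)$ with $L\ge2$. A network $\Phi$ is a list of affine maps $T_1,\dots,T_L$ of these sizes. Its realization is
\[
\Rz(\Phi)=T_L\circ\varrho\circ T_{L-1}\circ\dots\circ\varrho\circ T_1 .
\]
The parameters range over a compact convex polytope $\Theta$ with $0$ in its interior, such as the set $\Theta_C$ of \cite{BF}. The dictionary is
\[
\D=\text{the closure in $\X$ of }\{\lambda\,b\,\Rz(\Phi):\lambda\in\R,\ \Phi\in\Theta\}.
\]
The closure is needed, as the limit $\varepsilon^{-1}\tanh(\varepsilon x)\to x$ shows. We consider two conditions on the activation.
\begin{itemize}
\item[(R1)] $\varrho$ is real analytic on $\R$ and is not a polynomial.
\item[(R2)] $\varrho$, or one of its derivatives, extends to a meromorphic function on $\mathbb C$ with at least one pole.
\end{itemize}
Both hold for $\tanh$, $\arctan$, the logistic function, softplus and SiLU. The sine and GELU activations satisfy (R1).

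Inequalities of the following type are known for analytic families of functions \cite{FeN,RY}. We include a short proof.

\begin{prop}\label{compact}
Assume (R1). There are an open set $U\subset\mathbb C^d$ containing $Q$ and a constant $C$ such that each $z\in\D$ equals $bh$, with $h$ holomorphic on $U$ and $\sup_U|h|\le C\|z\|$. The set $\D\cap S_\X$ is compact.
\end{prop}

\begin{proof}
The map $(\Phi,x)\mapsto\Rz(\Phi)(x)$ extends holomorphically to a neighbourhood of $\Theta\times\overline{U_1}$, for some bounded convex open set $U_1\supset Q$ in $\mathbb C^d$. The functions
\[
I_1(\Phi)=\int_\Omega b^2\,\Rz(\Phi)^2,\qquad I_2(\Phi)=\int_{U_1}|\Rz(\Phi)|^2
\]
are real analytic near $\Theta$. We claim that $I_2\le CI_1$ on $\Theta$.

Otherwise the semianalytic set $\{(\Phi,\tau):\Phi\in\Theta,\ I_1(\Phi)<\tau I_2(\Phi)\}$ has a point $(\Phi_0,0)$ in its closure. By the curve selection lemma \cite{Lo}, there is an analytic arc $(\Phi(t),\tau(t))$ that passes through this point at $t=0$ and lies in the set for small $t>0$. The map $t\mapsto\Rz(\Phi(t))$ is analytic with values in the Bergman space of $U_1$, and it is not identically zero. So it equals $t^jh+O(t^{j+1})$ for some $j\ge0$ and some holomorphic $h\ne0$. Since $h$ cannot vanish identically on $\Omega$, the quotient $I_1/I_2$ has a positive limit along the arc. This contradicts $\tau(t)\to0$.

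By the claim and Poincar\'e's inequality, $\|h\|_{L^2(U_1)}\le C\|bh\|$ whenever $h=\lambda\Rz(\Phi)$. By Montel's theorem, a bounded sequence in the Bergman space has a subsequence that converges locally uniformly, hence in $C^1(Q)$. So the bound passes to $\D$, and $\D\cap S_\X$ is compact. Finally, take $Q\subset U\Subset U_1$ and use the mean value inequality.
\end{proof}

In the other direction, we recover polynomials by differentiating in the weights, as Mhaskar does in \cite{Mh}, and we keep track of the cost.

\begin{prop}\label{poly}
Under (R1), $\spn\D$ is dense in $\X$. If (R2) also holds, there is $K$ such that, for each $n\ge1$ and each polynomial $q$ of degree at most $n$, some $v\in\spn\D$ satisfies
\[
|v|_\D\le K^n\|bq\|,\qquad\|v-bq\|\le e^{-n}\|bq\|.
\]
\end{prop}

\begin{proof}
Choose $0<B\le1$ such that $\Theta$ contains all networks with entries bounded by $B$.

\emph{Step 1.} Let $f(x)=\varrho(a+w\cdot x)$ with $|a|,|w|_\infty\le B$. We show that $bf\in\D$. Pick $|a_0|\le B$ with $\varrho'(a_0)\ne0$, and let $G_\varepsilon$ be the $(L-2)$-fold iterate of $y\mapsto\varrho(a_0+\varepsilon y)$. Using one neuron per layer, we see that $\varepsilon^{2-L}(G_\varepsilon(f)-G_\varepsilon(0))$ is a multiple of some $\Rz(\Phi)$ with $\Phi\in\Theta$. As $\varepsilon\to0$, it converges in $C^1(Q)$ to $\varrho'(a_0)^{L-2}f$.

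\emph{Step 2.} For $|w|_\infty\le\delta$ and $\delta$ small, Cauchy's estimates give
\[
\Big\|\varrho(a+w\cdot x)-\sum_{|\mu|\le2n}\frac{\varrho^{(|\mu|)}(a)}{\mu!}w^\mu x^\mu\Big\|_{C^1(Q)}\le(K\delta)^{2n}.
\]
Fix a multi-index with $|\mu|\le n$. On polynomials of degree at most $2n$, normed by the supremum on $[-\delta,\delta]^d$, the coefficient of $w^\mu$ is a functional of norm at most $(K/\delta)^n$, by (P1). It is therefore a finite combination of point evaluations with at most this total mass. Applying this combination to $b\,\varrho(a+w\cdot x)$, we get $v_\mu\in\spn\D$ with
\begin{equation}\label{mono}
|v_\mu|_\D\le(K/\delta)^n,\qquad\Big\|v_\mu-\frac{\varrho^{(|\mu|)}(a)}{\mu!}\,b\,x^\mu\Big\|\le(K\delta)^n .
\end{equation}
No derivative of $\varrho$ vanishes identically on $[-B,B]$. Letting $\delta\to0$, we find that the closure of $\spn\D$ contains $bq$ for every polynomial $q$. These functions are dense in $\X$, since for $\psi\in C_c^\infty(\Omega)$ the function $\psi/b$ is a limit of polynomials in $W^{1,p}(\Omega)$.

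\emph{Step 3.} Assume (R2) and put $M_n=\max_{|a|\le B}|\varrho^{(n)}(a)|/n!$. We have $0<M_n\le K^{n+1}$, and we claim that $M_n\ge c^{n+1}$.

For all but countably many $a\in(-B,B)$, the poles nearest to $a$ of the function in (R2) form a single conjugate pair $\zeta,\bar\zeta$, say of order $l$. Fix such an $a$. The $n$-th Taylor coefficient of that function at $a$ is
\[
n^{l-1}|\zeta-a|^{-n}\big(\operatorname{Re}(\lambda e^{-in\vartheta})+o(1)\big),\qquad\lambda\ne0,\quad\vartheta=\arg(\zeta-a)\in(0,\pi).
\]
So the coefficients $\varrho_n=\varrho^{(n)}(a)/n!$ satisfy $\max(|\varrho_n|,|\varrho_{n+1}|)\ge c_1^n$ for some $c_1\in(0,1)$ and all large $n$. If $|\varrho_{n+1}|\ge c_1^n$, Taylor's formula for $\varrho^{(n)}$ gives, for small $h>0$,
\[
2M_n\ge h(n+1)\big(c_1^n-h(n+2)K^{n+3}\big).
\]
With $K\ge1$, the choice $h=(c_1/2K)^n$ proves the claim.

For each $\mu$, choose $a$ in \eqref{mono} attaining $M_{|\mu|}$. By (P1) on a cube inside $\Omega$, the coefficients of $q$ add up to at most $K^n\|bq\|$ in absolute value. A linear combination $v$ of the $v_\mu$ then satisfies $|v|_\D\le(K/\delta)^n\|bq\|$ and $\|v-bq\|\le(K\delta)^n\|bq\|$, with $K$ independent of $\delta$. Now fix $\delta$ small.
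\end{proof}

\subsection{Dictionaries based on $\mathrm{ReLU}^k$ neurons on the sphere}\label{ss:relu}

Let $\Sp\subset\R^{d+1}$ be the unit sphere, $d\ge2$. Fix integers $r\in\{0,1\}$ and $k\ge r$. The neurons are
\[
\nu_\omega(x)=(\omega\cdot x)_+^k,\qquad\omega,x\in\Sp,
\]
where $k=0$ means the Heaviside activation. Let $\Sigma_W$ be the cone of linear combinations of at most $W$ neurons. As in \cite{BF}, we work in the closed span of the dictionary. Thus $\X$ is now the closed span of the neurons in $H^r(\Sp)$.

Write $H^\sigma_\circ$ for the elements of $H^\sigma(\Sp)$ with $u(-x)=(-1)^{k+1}u(x)$. Let $\Pk$ be the space of homogeneous polynomials of degree $k$, and put
\[
s=k-r+\frac{d+1}2,\qquad\gamma=s-\frac d2=k-r+\frac12 .
\]
By the Funk--Hecke formula, $\T\ell(\omega)=\langle\ell,\nu_\omega\rangle$ multiplies the spherical harmonics of degree $n$ by a number $t_n$. For $n-k$ odd it is known \cite[Appendix D]{Ba} that
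\begin{equation}\label{funk}
t_n\ne0,\qquad t_n=(-1)^{(n-k-1)/2}\,n^{-s-r}\,(c_{d,k}+o(1)),\quad c_{d,k}\neq0 .
\end{equation}
So $\T:H_\circ^{-r}\to H_\circ^s$ is an isomorphism. Also, $\nu_\omega-\frac12(\omega\cdot x)^k\in H^r_\circ$ and $\nu_\omega+(-1)^k\nu_{-\omega}=(\omega\cdot x)^k$. It follows that $\X=H^r_\circ\oplus\Pk$, and that the annihilator $\Pk^\perp\subset\X^*$ is $H_\circ^{-r}$. For the ReLU, $\X$ is the sum of the even functions and the linear functions.

\begin{defn}
A symmetric coercive bilinear form $\fa$ on $\X$ is admissible if
\[
\fa(u,v)=\int_{\Sp}A\nabla^ru\cdot\nabla^rv+\langle\mathcal Ku,v\rangle ,
\]
where $\mathcal K:\X\to\X^*$ is compact and $A$ is continuous on $\Sp$. The values of $A$ are positive numbers if $r=0$, and symmetric positive definite matrices if $r=1$. We write $\|u\|_\fa^2=\fa(u,u)$.
\end{defn}

The next theorem splits a network of any width into networks of bounded width, with almost no increase in the number of neurons or in the energy. In contrast with inverse inequalities such as that of \cite{LMX}, it does not depend on the separation of the neurons.

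\begin{theorem}\label{split}
Let $\fa$ be admissible and $\varepsilon>0$. There is $n_*$ such that, for every $N\ge1$, each $y\in\Sigma_N$ is a finite sum $y=\sum_jy_j$ with $y_j\in\Sigma_{n_j}$, $1\le n_j\le n_*$, and
\[
\sum_jn_j\le(1+\varepsilon)N,\qquad\sum_j\|y_j\|_\fa^2\le(1+\varepsilon)\|y\|_\fa^2 .
\]
\end{theorem}

To prove it we need two propositions. Let $\Psi^\sigma$ denote the pseudodifferential operators on $\Sp$ with symbols in $S^\sigma_{1,0}$, and let $B(\xi,\rho)$ be a closed geodesic ball. Fix a smooth $\psi:\R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$.

\begin{prop}\label{norm}
Let $\fa$ be admissible and $\varepsilon>0$. There are $P\in\Psi^s$ and a Hilbert norm $|\cdot|$ on $\X$, within a factor $1+\varepsilon$ of $\|\cdot\|_\fa$, whose dual norm satisfies $|\ell|_*=\|P\T\ell\|_{L^2}$ for all $\ell\in\Pk^\perp$.
\end{prop}

\begin{prop}\label{comm}
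For $P\in\Psi^s$ there are $\kappa,C,M_0\ge1$ with the following property. Let $M\ge M_0$, $\xi\in\Sp$, $0<\rho\le1/8$, $\rho\le\rho'\le2\rho-\rho/M$, and
\[
\chi_\xi(\omega)=\psi\big(M(\dist(\omega,\xi)-\rho')/\rho\big).
\]
If $g\in H^s(\Sp)$ has a zero within distance $\rho M^{-\kappa}$ of every point of $B(\xi,M\rho)$, then
\[
\|P(\chi_\xi g)-\chi_\xi Pg\|_{L^2}\le CM^{-1}\|g\|_{H^s}.
\]
\end{prop}

Both are proved in Appendix~\ref{app}. The recursion below is modelled on the separator method of Lipton and Tarjan \cite{LT}, and the choice of the ball follows Har-Peled \cite{HP}.

\begin{proof}[Proof of Theorem~\ref{split}]
As $\varepsilon$ is arbitrary, it suffices to prove the theorem for a norm $|\cdot|$ given by Proposition~\ref{norm}. For finite $F\subset\Sp$ let $V(F)=\spn\{\nu_\omega:\omega\in F\}$. We first prove the following claim.

\smallskip
\emph{There are $c\in(0,1)$, $C$ and $N_0$ such that, if $\#F=N\ge N_0$, each $y\in V(F)$ equals $y_0+y_1+y_2$ with $y_i\in V(F_i)$, $1\le\#F_i\le(1-c)N$, and}
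\begin{equation}\label{onestep}
\sum_i\#F_i\le(1+CN^{-c})N,\qquad\sum_i|y_i|^2\le(1+CN^{-c})|y|^2 .
\end{equation}

\emph{Step 1: the sets.} Let $n(\rho)$ be the largest number of points of $F$ in a set $B(\xi,\rho)\cup B(-\xi,\rho)$. There is $K=K(d)\ge1$ with $n(2\rho)\le Kn(\rho)$ and $n(1/8)\ge N/K$. Also $n(\rho)\le2$ for small $\rho$. Put $c_1=1/(2K^2)$. For large $N$ there is a smallest $\rho\in\{2^{-j}:j\ge3\}$ with $n(\rho)\ge c_1N$, and then
\[
n(2\rho)\le K^2n(\rho/2)\le N/2 .
\]
Let $\xi$ attain $n(\rho)$, and put $M=\lfloor N^{1/((\kappa+1)d+1)}\rfloor$. Among the $M$ disjoint shells
\[
\rho'<\dist(\omega,\{\xi,-\xi\})<\rho'+\rho/M,\qquad\rho'=\rho(1+i/M),\quad0\le i<M,
\]
one contains at most $N/M$ points of $F$. With that $\rho'$, let $\chi=\chi_\xi+\chi_{-\xi}$. This function is even and takes values in $[0,1]$.

Choose a finite set $Z$ that comes within $\rho M^{-\kappa}$ of every point of $B(\pm\xi,M\rho)$. Add a fixed finite set to it, so that $\Pk\subset V(Z)$. We can arrange that $\#Z\le CM^{(\kappa+1)d}\le CN/M$. Define
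\[
F_0=Z,\quad F_1=Z\cup\{\omega\in F:\chi(\omega)\ne0\},\quad F_2=Z\cup\{\omega\in F:\chi(\omega)\ne1\}.
\]
Each set has at most $(1-c_1)N+CN/M$ points, and their sizes add up to at most $N+CN/M$.

\emph{Step 2: the pieces.} Write $y=\sum_{\omega\in F}a_\omega\nu_\omega$. Let $\pi$ be the orthogonal projection of $(\X,|\cdot|)$ with kernel $V(Z)$, and set
\[
y_0=y-\pi y,\quad y_1=\pi\sum\chi(\omega)a_\omega\nu_\omega,\quad y_2=\pi\sum(1-\chi(\omega))a_\omega\nu_\omega .
\]
Then $y_i\in V(F_i)$ and $y_1+y_2=\pi y$. With $\phi=2\chi-1$, duality gives
\[
|y_1-y_2|=\sup\Big\{\sum a_\omega\phi(\omega)\T\ell(\omega):\ \ell\in V(Z)^\perp\subset\X^*,\ |\ell|_*\le1\Big\}.
\]
Take such an $\ell$. It annihilates $\Pk$, so $g=\T\ell$ lies in $H^s_\circ$ and $\|g\|_{H^s}\le C$. Moreover $g$ vanishes on $Z$. Since $\phi$ is even, $\phi g=\T\ell'$ for some $\ell'\in\Pk^\perp$, and $\ell'$ also annihilates $V(Z)$. By Proposition~\ref{comm} and $|\phi|\le1$,
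\[
|\ell'|_*=\|P(\phi g)\|_{L^2}\le\|\phi Pg\|_{L^2}+C/M\le1+C/M .
\]
The sum in the supremum equals $\langle\ell',y\rangle=\langle\ell',\pi y\rangle$. Hence $|y_1-y_2|\le(1+C/M)|\pi y|$, and the parallelogram law gives
\[
|y_1|^2+|y_2|^2\le(1+C/M)^2|\pi y|^2 .
\]
As $|y|^2=|y_0|^2+|\pi y|^2$, the claim follows.

\emph{Step 3: recursion.} Take $n_*\ge N_0$ and apply the claim repeatedly to every piece whose set has more than $n_*$ points. Along a branch of the resulting finite tree, the sizes of the sets being split exceed $n_*$ and decrease geometrically. The product of the factors in \eqref{onestep} along the branch is therefore at most $\exp(Cn_*^{-c})$. By induction on the height of the tree, the sum over the leaves of the sizes, and that of the squared norms, is at most the value at the root times the largest such product. It remains to take $n_*$ large.
\end{proof}

\section{Rates for greedy sequences by dictionary optimization}\label{sec4}

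We now state the two main results. The first concerns the setting of Section~\ref{ss:an} and energies with the following degenerate ellipticity.
\begin{itemize}
\item[(H2)] There is $c_0>0$ such that, for all $u,z\in W_0^{1,p}(\Omega)$,
\[
\E(u+z)-\E(u)-\langle\E'(u),z\rangle\ge c_0\sum_{i=1}^d\int_\Omega(|\partial_iu|+|\partial_iz|)^{p-2}|\partial_iz|^2 .
\]
\end{itemize}
For $p\ge2$, both versions of \eqref{model} satisfy (H1) and (H2), by the standard pointwise inequalities for $|\cdot|^p$. Condition (H2) implies $e(u)\ge c\|u-u^*\|^p$. The error of the polynomial Ritz method is
\[
\mathsf p(n)=\min\{e(bq):q\text{ is a polynomial of degree at most }n\},\qquad n\in[0,\infty).
\]

\begin{theorem}\label{th:an}
Let $\X$ and $\D$ be as in Section~\ref{ss:an}, with $2\le p<\infty$. Assume (R1), (H1) and (H2).
\begin{enumerate}
\item[(a)] Greedy sequences over $\D$ exist, and each converges to $u^*$ in $\X$.
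\item[(b)] There is $C$ such that every sequence with $u_0=0$, $u_m-u_{m-1}\in\D$ and $\E(u_m)\le\E(0)$ satisfies
\[
e(u_m)\ge\mathsf p(C\log m)-Cm^{-1}\qquad(m\ge2).
\]
\item[(c)] If (R2) also holds, then for every greedy sequence there are $c,C>0$ with
\[
e(u_m)\le\mathsf p(c\log m)+Cm^{-c}\qquad(m\ge2).
\]
\end{enumerate}
\end{theorem}

Part (b) applies to every descent method with increments in $\D$. A related comparison with polynomials, for shallow analytic networks with $\ell^1$-bounded coefficients, appears in \cite{At}.

The second result concerns the setting of Section~\ref{ss:relu}. Here the benchmark is the best error with $n$ neurons,
\[
\mathsf s(n)=\inf_{v\in\Sigma_n}e(v).
\]

\begin{theorem}\label{th:relu}
Let $\X\subset H^r(\Sp)$ be as in Section~\ref{ss:relu}.
\begin{enumerate}
\item[(a)] There is $W_0=W_0(d,k,r)$ such that, for $W\ge W_0$ and every $\E$ satisfying (H1), each $t$-greedy sequence over $\Sigma_W$ satisfies $e(u_m)\to0$.
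\item[(b)] Let $\fa$ be admissible and $0<\beta<t\le1$. There is $W_1=W_1(d,k,r,\fa,\beta,t)$ with the following property. Suppose that $\E$ satisfies (H1) and is of class $C^2$ near $u^*$, with $\E''(u^*)=\fa$. Then, for $W\ge W_1$, each $t$-greedy sequence over $\Sigma_W$ satisfies
\[
e(u_m)=O(m^{-\beta})\quad\Longleftrightarrow\quad\mathsf s(n)=O(n^{-\beta}).
\]
In particular, $e(u_m)=O(m^{-\beta})$ if $u^*$ is in the Barron class, that is, in a multiple of the closed convex hull of $\{\pm\nu_\omega\}$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $r=0$, part (b) covers least squares with a continuous positive density. For $k=r=1$ it covers ReLU networks and the energies
\[
\E(u)=\int_{\Sp}\Big(\tfrac12A\nabla u\cdot\nabla u+\tfrac12u^2+G(u)\Big)-\langle\varphi,u\rangle ,
\]
where $A$ is continuous and positive definite, and $G\in C^2(\R)$ is convex with $G''$ bounded. If $A$ and $\varphi$ are even, then $u^*$ is the minimizer over all of $H^1(\Sp)$.
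\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:an}]
\textbf{(a)} By (H1) and Proposition~\ref{compact}, each step minimizes a continuous function over a compact set, so greedy sequences exist. If $u^*=0$, then $u_m=0$ for all $m$. Otherwise $\E(u_1)<\E(0)$, because $\spn\D$ is dense. We verify \eqref{along} in this case.

The set $\mathcal S=\{u:\E(u)\le\E(u_1)\}$ is weakly compact and does not contain $0$. A bounded sequence in $\X$ whose gradients tend to $0$ in $L^1$ is weakly null. Hence $\|\nabla u\|_{L^1}\ge c$ on $\mathcal S$. For $u\in\mathcal S$ and $\delta>0$, H\"older's inequality gives
\[
\|\partial_iu\|_{L^1}\le\delta|\Omega|+C\,|\{|\partial_iu|\ge\delta\}|^{1-1/p}.
\]
So there is $\delta>0$ such that each $u\in\mathcal S$ has an index $i$ with $|\{|\partial_iu|\ge\delta\}|\ge2\delta$.

Each $z\in\D\cap S_\X$ is real analytic in $\Omega$. None of its derivatives $\partial_iz$ vanishes identically, by Poincar\'e's inequality in the direction $x_i$. Thus $\partial_iz\ne0$ almost everywhere. We claim that there is $\delta'>0$ with
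\[
|\{|\partial_iz|<\delta'\}|\le\delta\qquad\text{for all }z\in\D\cap S_\X\text{ and all }i .
\]
Otherwise, compactness of $\D\cap S_\X$ and convergence in measure would give $z\in\D\cap S_\X$ and $i$ with $|\{\partial_iz=0\}|\ge\delta$.

Now (H2) gives \eqref{along} with $\alpha=c_0\delta^{p-1}\delta'^2$. By Proposition~\ref{oracle}, $\lim\E(u_m)\le\E(v)$ for every $v$ in the dense set $\spn\D$. Therefore $e(u_m)\to0$ and $u_m\to u^*$.

\textbf{(b)} The increments are bounded, by (H1). So Proposition~\ref{compact} gives $u_m=bh_m$ with $\sup_U|h_m|\le Cm$. By (P2) there is a real polynomial $q$ of degree at most $C\log m$ with $\|u_m-bq\|\le C/m$. Hence $\mathsf p(C\log m)\le e(bq)\le e(u_m)+C/m$.

\textbf{(c)} We may assume $u^*\neq0$. Let $q_n$ attain $\mathsf p(n)$. The functions $bq_n$ are bounded in $\X$, since $\E(bq_n)\le\E(0)$. Propositions~\ref{poly} and~\ref{oracle} give, for all integers $n\ge1$,
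\[
e(u_m)\le\mathsf p(n)+C\exp(-n)+C(K^{2n}/m)^\theta .
\]
Take $n=\lfloor c\log m\rfloor$, with $c$ so small that $K^{2n}\le\sqrt m$. The finitely many $m$ with $n=0$ are covered by enlarging $C$.
\end{proof}

\begin{cor}\label{cor}
Let $\{u_m\}$ be a greedy sequence as in Theorem~\ref{th:an}.
\begin{enumerate}
\item[(a)] If (R2) holds and $\mathsf p(n)\asymp n^{-\lambda}$ for some $\lambda>0$, then $e(u_m)\asymp(\log m)^{-\lambda}$.
\item[(b)] If $e(u_m)=O(m^{-\beta})$ for some $\beta>0$, then $u^*$ is real analytic in $\Omega$.
\end{enumerate}
\end{cor}

\begin{proof}
Part (a) is immediate. In (b), Theorem~\ref{th:an}(b) shows that $\mathsf p(n)$ decays exponentially, and hence so does $\|u^*-bq_n\|$. Apply (P3) to $u^*/b$ on each closed cube in $\Omega$.
\end{proof}

\begin{remark}
The cone $\D$ of Section~\ref{ss:an} is generated by a compact set and has dense span, so it is a universal dictionary in the sense of \cite{BF}. Every Poisson problem with a non-analytic solution is therefore a counterexample to \cite[Theorem 4.3]{BF}. For $p>2$, even constant data can rule out an algebraic rate. On the unit ball, with the Euclidean norm and $\varphi=1$, the solution is a multiple of $1-|x|^{p/(p-1)}$.
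\end{remark}

In the next proof we compare $u_m$ with a good network $v$, split $v-u_m$ into small pieces, and test each piece as a step. This pattern comes from the analysis of local search in geometric optimization, as in \cite{CKM}.

\begin{proof}[Proof of Theorem~\ref{th:relu}]
\textbf{(a)} Let $W_0$ be the number $n_*$ of Theorem~\ref{split} for the inner product of $H^r$ and $\varepsilon=1$. Suppose that $e(u_m)\not\to0$. Then there are $n$, $v\in\Sigma_n$ and $\delta>0$ with $\E(u_m)\ge\E(v)+\delta$ for all $m$.

Split $v-u_m\in\Sigma_{mW+n}$ into at most $2(mW+n)$ pieces $y_j\in\Sigma_W$, with $\sum\|y_j\|^2\le2\|v-u_m\|^2\le C$. By convexity and \eqref{smooth}, for $0<\tau\le1$,
\[
\sum_j\big(\E(u_m)-\E(u_m+\tau y_j)\big)\ge\tau\delta-C\tau^2 .
\]
Fix $\tau$ so that the right side is positive. Then $\E(u_m)-\E(u_{m+1})\ge c/(mW+n)$ for all $m$. These numbers have infinite sum, which is impossible.

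\textbf{(b)} Let $0<\eta\le1/2$ and $\varepsilon=\eta/32$, and take $n_*$ from Theorem~\ref{split} for $\fa$ and $\varepsilon$. If $u$ and $u+y$ lie in a small ball around $u^*$, then
\begin{equation}\label{taylor}
\frac{1-\varepsilon}2\|y\|_\fa^2\le\E(u+y)-\E(u)-\langle\E'(u),y\rangle\le\frac{1+\varepsilon}2\|y\|_\fa^2 .
\end{equation}
By this and convexity, $e(u)\to0$ implies $u\to u^*$.

\emph{Step 1: one piece.} Let $e(u)\le e_0$, with $e_0>0$ small, and let $y=v-u\in\Sigma_N$. Assume that
\[
\Delta(u):=e(u)-\frac{e(v)}{1-\eta}>0 .
\]
Then $e(v)\le e(u)$, and \eqref{taylor} at $u^*$ gives $\|y\|_\fa^2\le16\,e(u)$. Split $y=\sum y_j$ by Theorem~\ref{split}. If $e_0$ is small enough, \eqref{taylor} applies to $y$ and to every $y_j$. Therefore
\begin{align*}
\sum_j\big(\E(u+y_j)-\E(u)\big)&\le\langle\E'(u),y\rangle+\frac{(1+\varepsilon)^2}2\|y\|_\fa^2\\
&\le e(v)-e(u)+2\varepsilon\|y\|_\fa^2\le-(1-\eta)\Delta(u).
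\end{align*}
Since $\sum n_j\le(1+\eta)N$, some $j$ satisfies
\begin{equation}\label{piece}
\Delta(u+y_j)\le\Big(1-\frac{\lambda n_j}N\Big)\Delta(u),\qquad\lambda=\frac{1-\eta}{1+\eta}.
\end{equation}

\emph{Step 2: one greedy step.} Fix $\beta'\in(\beta,t)$. Choose $\eta$ with $t\lambda>\beta'$. Then choose $W_1\ge\max(W_0,n_*)$ such that
\[
\lambda_W:=\lambda\,\frac{W-n_*}{W+1}>\frac{\beta'}t\qquad\text{for }W\ge W_1 .
\]
By (a), $e(u_m)\le e_0$ for large $m$. Let $v\in\Sigma_m$ be such that $\Delta(u_m)>0$, and put $N=(m+1)(W+1)$.

Starting from $u=u_m$, add pieces given by \eqref{piece} one after another, splitting $v-u$ anew each time. Stop when $\Delta(u)\le0$ or when more than $W-n_*$ neurons have been added. At most $W$ neurons are added in all, so $v-u\in\Sigma_N$ throughout. We obtain $z\in\Sigma_W$ with
\[
\Delta(u_m+z)\le\exp\big(-\lambda_W/(m+1)\big)\Delta(u_m).
\]
The $t$-greedy step gains at least $t$ times as much as $z$ does. So $e(u_m)-e(u_{m+1})\ge\beta'\Delta(u_m)/m$ for large $m$, and this is trivially true when $\Delta(u_m)\le0$. Taking the infimum over $v\in\Sigma_m$, we get
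\[
e(u_{m+1})\le\Big(1-\frac{\beta'}m\Big)e(u_m)+\frac{2\beta'}m\,\mathsf s(m)\qquad(m\ge m_0).
\]

\emph{Step 3: the rate.} Suppose that $\mathsf s(m)\le Km^{-\beta}$. Choose $C$ with $C(\beta'-\beta)\ge2\beta'K$ and $e(u_{m_0})\le Cm_0^{-\beta}$. If $m\ge m_0$ and $e(u_m)\le Cm^{-\beta}$, then
\[
e(u_{m+1})\le Cm^{-\beta}(1-\beta/m)\le C(m+1)^{-\beta}.
\]
This proves one implication. The converse follows from $\mathsf s(mW)\le e(u_m)$. Finally, if $u^*$ is in the Barron class, Maurey's lemma \cite[Lemma 1]{Bar} gives $\dist(u^*,\Sigma_n)=O(n^{-1/2})$. By \eqref{smooth}, $\mathsf s(n)=O(n^{-1})$.
\end{proof}

\section{Conclusions and final remarks}\label{sec5}

With bounded parameters and an activation such as $\tanh$, greedy dictionary optimization solves the $p$-Laplacian for $2\le p<\infty$ and every architecture. However, $m$ steps are worth only a polynomial degree of order $\log m$, and no other descent method over the same cone does essentially better. With $\mathrm{ReLU}^k$ neurons on the sphere and an admissible Hessian, a fixed width is enough to follow the best networks at any given rate $m^{-\beta}$ with $\beta<1$.

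Several questions remain open. We do not know whether Theorem~\ref{th:relu}(b) holds for $\beta=1$, on domains with boundary, or for deep ReLU networks. The width $W_1$ is not explicit. Theorem~\ref{th:an} leaves out $1<p<2$. Both theorems count steps, and neither addresses the cost of the non-convex minimization within a step.

\appendix
\section{Proof of Proposition~\ref{norm} and Proposition~\ref{comm}}\label{app}

We use the following standard facts \cite[Section 18.1]{Ho}. An operator in $\Psi^\sigma$ maps $H^\sigma$ to $L^2$. For $\sigma>0$ its kernel is $O(\dist(x,y)^{-d-\sigma})$ off the diagonal. On $\R^d$, the commutator of an operator of order $\sigma$ with a smooth function $\chi$ maps $H^{\sigma-1}$ to $L^2$ with norm at most $C\|\chi\|_{C^l}$. Here $l=l(d,\sigma)$, and $C$ depends on finitely many seminorms of the symbol.

\begin{proof}[Proof of Proposition~\ref{norm}]
The operator $\Lambda=(-\Delta_{\Sp}+(d-1)^2/4)^{1/2}$ multiplies the harmonics of degree $n$ by $n+(d-1)/2$, and $\Lambda^\sigma\in\Psi^\sigma$ by Seeley's theorem \cite{Se}. Let $\mathcal A$ be the norm closure of $\Psi^0$ among the operators on complex $L^2(\Sp)$. It is a unital $C^*$-algebra containing the compact operators. The elements of $\mathcal A$ that commute with the antipodal map restrict to $L^2_\circ=H^0_\circ$. Their restrictions form a unital $C^*$-algebra $\mathcal A_\circ$, which contains the compact operators on $L^2_\circ$.

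Let $J$ be the unitary operator that multiplies the harmonics of degree $n$ by $i^{n-k-1}$. On $L^2_\circ$ it is a real involution. Multiplication by a coordinate $x_j$ changes the degree by $\pm1$, so
\[
J^{-1}x_jJ=-i[\Lambda,x_j]\in\Psi^0 .
\]
By the Stone--Weierstrass theorem, $J^{-1}aJ\in\mathcal A$ for every continuous function $a$. If $a$ is even, this operator defines an element of $\mathcal A_\circ$.

Define a positive invertible operator $G$ on $L^2_\circ$ by
\[
\langle Gf,f\rangle=\min_{q\in\Pk}\|\Lambda^{-r}Jf+q\|_\fa^2 .
\]
We claim that $G\in\mathcal A_\circ$. The minimization over $\Pk$ and the term $\mathcal K$ contribute compact operators. In the remaining integral only the even part of $A$ matters, so we may take $A$ even. For $r=0$ that integral contributes $J^{-1}AJ$.

For $r=1$, let $Y_\mu$ run over the rotation fields $x_i\partial_j-x_j\partial_i$, $i<j$. They commute with $\Lambda$, $J$ and the antipodal map, and $\nabla u=\sum_\mu(Y_\mu u)Y_\mu$. The integral contributes
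\[
\sum_{\mu,\mu'}(Y_\mu\Lambda^{-1})^*\,J^{-1}a_{\mu\mu'}J\,(Y_{\mu'}\Lambda^{-1}),\qquad a_{\mu\mu'}=Y_\mu\cdot AY_{\mu'} .
\]
The functions $a_{\mu\mu'}$ are even and continuous, which proves the claim.

The norm of $\ell\in\Pk^\perp$ dual to $\|\cdot\|_\fa$ is $\|G^{-1/2}J\Lambda^{-r}\ell\|_{L^2}$. By \eqref{funk}, $\Lambda^s\T\ell=DJ\Lambda^{-r}\ell$, where $D$ is diagonal with non-zero entries tending to $c_{d,k}$. So $D$ is an invertible element of $\mathcal A_\circ$. The dual norm thus equals $\|\Gamma\Lambda^s\T\ell\|_{L^2}$, where $\Gamma=G^{-1/2}D^{-1}\in\mathcal A_\circ$ is invertible.

Choose $\Gamma_0\in\Psi^0$ such that $\|\Gamma_0f\|_{L^2}$ is within a factor $1+\varepsilon$ of $\|\Gamma f\|_{L^2}$ for all $f\in L^2_\circ$, and put $P=\Gamma_0\Lambda^s$. Decompose $\X^*$ orthogonally into $\Pk^\perp$ and its complement. Replace the norm on the first summand by $\|P\T\ell\|_{L^2}$, keeping the two summands orthogonal. The predual of the resulting Hilbert norm is the required norm $|\cdot|$.
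\end{proof}

\begin{proof}[Proof of Proposition~\ref{comm}]
Assume $\|g\|_{H^s}=1$. Write $\chi=\chi_\xi$, $h=\rho M^{-\kappa}$ and $\delta=(h/\rho)^\gamma$. The exponent $\kappa\ge1$ is chosen at the end, and $M_0\ge10$ is large.

\emph{Step 1: the size of $g$.} This is the usual argument for functions with scattered zeros \cite{NWW}. By the Sobolev embedding, $g$ is bounded in $C^{k-r,1/2}$. Let $x_0\in B(\xi,M\rho/2)$. In normal coordinates at $x_0$ we have $g(x)=q(x)+O(|x|^\gamma)$ for $|x|\le1$, where $q$ is a polynomial of degree at most $k-r$.

Let $S$ be the maximum of $|q|$ on $|x|\le Kh$, where $K\ge2$. Then $|\nabla q|\le CS/(Kh)$ on $|x|\le2Kh$. Comparing with a nearby zero of $g$ gives $S\le C(Kh)^\gamma+CS/K$. For a large fixed $K$ this yields $S\le Ch^\gamma$, and so $|q(x)|\le Ch^\gamma(1+|x|/h)^{k-r}$. Hence $|g(x)|\le C(h+\dist(x,x_0))^\gamma$ on the whole sphere. In particular,
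\begin{equation}\label{size}
|g|\le Ch^\gamma\ \text{ on }B(\xi,M\rho/2),\qquad|g(x)|\le C\dist(x,\xi)^\gamma\ \text{ outside it}.
\end{equation}

Let $\zeta=\psi(\dist(\cdot,\xi)/\rho-3)$ and $f=\zeta g$. Since $\chi$ is supported in $B(\xi,2\rho)$,
\[
[P,\chi]g=[P,\chi]f-\chi P((1-\zeta)g).
\]

\emph{Step 2: the far part.} By the kernel bound and \eqref{size}, on $B(\xi,2\rho)$ we have
\[
|P((1-\zeta)g)|\le Ch^\gamma\rho^{-s}+C(M\rho)^{\gamma-s}.
\]
As $s-\gamma=d/2\ge1$, it follows that $\|\chi P((1-\zeta)g)\|_{L^2}\le C\delta+CM^{-1}$.

\emph{Step 3: the near part.} Let $\theta=\psi(\dist(\cdot,\xi)-1)$. Then
\[
[P,\chi]f=[\theta P\theta,\chi]f+(1-\theta)P(\chi f).
\]
The last term has norm at most $Ch^\gamma\le C\delta$, again by the kernel bound. In normal coordinates at $\xi$, $\theta P\theta=a(x,D)$ with $a$ bounded in $S^s_{1,0}$, uniformly in $\xi$. Rescale by setting
\[
\tilde f(y)=\rho^{-\gamma}f(\rho y),\qquad\tilde\chi(y)=\chi(\rho y),\qquad a_\rho(y,\eta)=\rho^sa(\rho y,\eta/\rho).
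\]
Since $\gamma-s+d/2=0$,
\[
\|[a(x,D),\chi]f\|_{L^2(\R^d)}=\|[a_\rho(y,D),\tilde\chi]\tilde f\|_{L^2(\R^d)} .
\]

The same scaling preserves the homogeneous $H^s$ seminorm. So $\rho^{-\gamma}(\theta g)(\rho y)$ has bounded seminorm, and by \eqref{size} it is $O(\delta)$ on $|y|\le5$. Its $H^s$ norm on that ball is therefore bounded. Thus $\|\tilde f\|_{H^s}\le C$ and $\|\tilde f\|_{L^2}\le C\delta$, and interpolation gives $\|\tilde f\|_{H^{s-1}}\le C\delta^{1/s}$.

Put $\psi_0(\eta)=\psi(|\eta|-1)$ and split $a_\rho=a_\rho\psi_0+a_\rho(1-\psi_0)$. The first symbol gives operators that are uniformly bounded on $L^2$, because
\[
\rho^s\|a(x,D)\psi_0(\rho D)u\|_{L^2}\le C\rho^s\|\psi_0(\rho D)u\|_{H^s}\le C\|u\|_{L^2}.
\]
It contributes at most $C\delta$. The second symbol is bounded in $S^s_{1,0}$, uniformly in $\rho$, since
\[
|\partial_y^{\mu'}\partial_\eta^\mu a_\rho|\le C_{\mu\mu'}(\rho+|\eta|)^{s-|\mu|}.
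\]
As $\|\tilde\chi\|_{C^l}\le CM^l$, it contributes at most $CM^l\delta^{1/s}$.

Altogether $\|[P,\chi]g\|_{L^2}\le CM^{-1}+CM^{l-\kappa\gamma/s}$. The choice $\kappa=s(l+1)/\gamma$ completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{At} J.-G. Attali, \emph{Analytic regularity and approximation limits of coefficient-constrained shallow networks}, arXiv:2601.04914.
\bibitem{Ba} F. Bach, \emph{Breaking the curse of dimensionality with convex neural networks}, J. Mach. Learn. Res. 18 (2017), 629--681.
\bibitem{Bar} A. R. Barron, \emph{Universal approximation bounds for superpositions of a sigmoidal function}, IEEE Trans. Inform. Theory 39 (1993), 930--945.
\bibitem{BBF} M. Berasategui, P. M. Bern\'a and A. Falc\'o, \emph{Dictionary-restricted first-order descent methods: bounds and convergence rates}, arXiv:2603.12209.
\bibitem{BF} P. M. Bern\'a and A. Falc\'o, \emph{Universality for non-linear convex variational problems}, arXiv:2208.12549.
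\bibitem{CEL} E. Canc\`es, V. Ehrlacher and T. Leli\`evre, \emph{Convergence of a greedy algorithm for high-dimensional convex nonlinear problems}, Math. Models Methods Appl. Sci. 21 (2011), 2433--2467.
\bibitem{CKM} V. Cohen-Addad, P. N. Klein and C. Mathieu, \emph{Local search yields approximation schemes for $k$-means and $k$-median in Euclidean and minor-free metrics}, SIAM J. Comput. 48 (2019), 644--667.
\bibitem{DT} R. A. DeVore and V. N. Temlyakov, \emph{Some remarks on greedy algorithms}, Adv. Comput. Math. 5 (1996), 173--187.
\bibitem{FN} A. Falc\'o and A. Nouy, \emph{Proper generalized decomposition for nonlinear convex problems in tensor Banach spaces}, Numer. Math. 121 (2012), 503--530.
\bibitem{FeN} C. Fefferman and R. Narasimhan, \emph{Bernstein's inequality on algebraic curves}, Ann. Inst. Fourier 43 (1993), 1319--1348.
\bibitem{HP} S. Har-Peled, \emph{A simple proof of the existence of a planar separator}, arXiv:1105.0103.
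\bibitem{Ho} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators III}, Springer, 1985.
\bibitem{KS} J. M. Klusowski and J. W. Siegel, \emph{Sharp convergence rates for matching pursuit}, arXiv:2307.07679.
\bibitem{LT} R. J. Lipton and R. E. Tarjan, \emph{Applications of a planar separator theorem}, SIAM J. Comput. 9 (1980), 615--627.
\bibitem{LMX} X. Liu, T. Mao and J. Xu, \emph{Optimal neural network approximation via empirical least squares with deterministic samples}, arXiv:2608.06687.
\bibitem{Lo} S. {\L}ojasiewicz, \emph{Ensembles semi-analytiques}, IHES lecture notes, 1965.
\bibitem{Mh} H. N. Mhaskar, \emph{Neural networks for optimal approximation of smooth and analytic functions}, Neural Comput. 8 (1996), 164--177.
\bibitem{NWW} F. J. Narcowich, J. D. Ward and H. Wendland, \emph{Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting}, Math. Comp. 74 (2005), 743--763.
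\bibitem{RY} N. Roytwarf and Y. Yomdin, \emph{Bernstein classes}, Ann. Inst. Fourier 47 (1997), 825--858.
\bibitem{Se} R. T. Seeley, \emph{Complex powers of an elliptic operator}, Proc. Sympos. Pure Math. 10 (1967), 288--307.
\bibitem{SHJHX} J. W. Siegel, Q. Hong, X. Jin, W. Hao and J. Xu, \emph{Greedy training algorithms for neural networks and applications to PDEs}, arXiv:2107.04466.
\end{thebibliography}

\end{document}
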